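\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\mE{\mathrm{E}}
\def\cL{\mathcal{L}}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}

\title{Gaussian Approximation of Bandit Problems: the Error Is of Order
$\ln N$ for Two Arms and $N^{1/4}$ for Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare $K$-armed bandits with horizon $N$ whose observations come from two
regular one-parameter families with the same Fisher information, for example
Bernoulli and Gaussian. The arms are not assumed to be close to each other. For
one- and two-armed bandits, every strategy for one family can be converted into a
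strategy for the other whose expected losses are larger by at most $C\ln N$ at
every value of the parameter. For $K\ge3$ the same holds with $C_KN^{1/4}$. Hence
the Bayesian risks for all priors, and the minimax risks on all parameter sets,
agree to this accuracy. For the Bernoulli and Gaussian families both orders are
exact. If the arms are a priori independent, the Bayesian risks differ by at most
$CK\ln N$.

As a consequence, we find the minimax risk of every regular one-armed bandit up to
$O(\ln N)$. Kolnogorov's conjecture that one-by-one data processing cannot improve
on the limiting risk of batch processing holds for natural exponential families
and fails in general.
\end{abstract}

\section{Introduction}

A gambler at a slot machine with several arms has to find the most profitable arm
while already playing for money \cite{Robbins,BF}. The theory of this problem is
simplest for Gaussian incomes, and its conclusions are commonly carried over to
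other distributions by appeal to the central limit theorem. This article
determines the order of the error made in doing so.

Let $P=\{P_\vt\}$ be a family of distributions on the real line and let $J$ be a
compact interval. There are $K\ge2$ actions and an unknown parameter
$\theta=(\theta_1,\dots,\theta_K)\in J^K$. At each of $N\ge3$ steps a strategy
$\sigma$, which may be randomized, chooses an action $\ell$. It receives an
independent observation from $P_{\theta_\ell}$ and earns $m(\theta_\ell)$ on
average, where $m\in C^2$ and $m'>0$. Usually the observation is the income
itself, but we keep $m$ fixed when the family is changed. Let $n_\ell$ be the
number of applications of action $\ell$ and let
$\Delta_\ell=\max_im(\theta_i)-m(\theta_\ell)$. The realized loss and the loss
function are
\[
\cL=\sum_\ell\Delta_\ell n_\ell,\qquad
L^P_N(\sigma,\theta)=\mE_{\sigma,\theta}\,\cL .
\]
For a set $\Theta\subset J^K$ and a prior $\lambda$ on $J^K$, the minimax and
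Bayesian risks are
\[
R^{M,P}_N(\Theta)=\inf_\sigma\sup_{\Theta}L^P_N(\sigma,\theta),\qquad
R^{B,P}_N(\lambda)=\inf_\sigma\int L^P_N(\sigma,\theta)\,\lambda(d\theta).
\]
The one-armed bandit is the case $K=2$ with $\theta_1$ known.

We call $P$ \emph{regular} if it has positive densities $p_\vt$, with respect to
some measure, for $\vt$ in a compact interval $J^+$ whose interior contains $J$,
and if the following two conditions hold.
\begin{itemize}
\item[(R1)] $\ln p_\vt(y)$ is of class $C^3$ in $\vt$, and every moment of
$H(y)=1+\max_{1\le j\le3}\sup_{\vt\in J^+}|\partial_\vt^j\ln p_\vt(y)|$ under
$P_\vt$ is bounded on $J^+$.
\item[(R2)] For some function $\beta$ with values in $[0,1]$, the mean
$\varphi(\vt)=\int\beta\,dP_\vt$ has positive derivative on $J^+$.
\end{itemize}
Examples are all natural exponential families (Bernoulli, Poisson, exponential,
Gaussian) in the interior of their parameter range, and the logistic and Student
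location families. A regular family has Fisher information $I(\vt)>0$. The
Gaussian family with unit variance and mean $\int^\vt I^{1/2}$ has the same
information.

Our starting point is the article of Kolnogorov \cite{Koln19}. If data are
processed in large batches, the total incomes of the batches are nearly Gaussian.
For the one-armed bandit with variance $D$ this leads to the risk $r(DN)^{1/2}$,
and $r\approx0.37$ is found there numerically. Kolnogorov asks whether one-by-one
processing can do better. For Bernoulli incomes he argues, by a formal passage to
a partial differential equation, that it cannot, and he expects the same for other
distributions.

Rigorous results of this kind are known for close distributions, that is, when the
parameters lie within $O(N^{-1/2})$ of a given point. The nearest to ours is due to
Adusumilli \cite{Adu}. He proved that in this regime the Bayesian risks of
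parametric and nonparametric bandits, divided by $N^{1/2}$, converge to that of a
Gaussian diffusion problem, and he treated the corresponding minimax problem.
Diffusion limits for classes of strategies are obtained in \cite{KW,FG}, limits of
experiments for batched designs in \cite{HP}, and limiting Bellman equations in
\cite{ZIY}. The symmetric two-armed Bernoulli bandit is analyzed in \cite{KK}. For
fixed distinct arms, on the other hand, the optimal losses have order $\ln N$, with
a coefficient that depends on the family \cite{LR}.

We compare the two problems on the whole of $J^K$ and over all strategies, in the
spirit of Le Cam's deficiency \cite{LC}. Let $d_N^K(P,Q)$ be the infimum of those
$x\ge0$ for which every strategy for either family is matched by a strategy for the
other whose loss function is larger by at most $x$ everywhere on $J^K$. Then
\begin{equation}\label{a1}
|R_N^{B,P}(\lambda)-R_N^{B,Q}(\lambda)|\le d_N^K(P,Q),\qquad
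|R_N^{M,P}(\Theta)-R_N^{M,Q}(\Theta)|\le d_N^K(P,Q)
\end{equation}
for all $\lambda$ and $\Theta$, which may depend on $N$. Our main result is that
for regular families with the same Fisher information
\begin{equation}\label{a2}
d_N^2(P,Q)\le C\ln N,\qquad d_N^K(P,Q)\le C_KN^{1/4}\quad(K\ge3).
\end{equation}
For the Bernoulli and Gaussian families both orders are attained, already by the
Bayesian risks of two-point priors. Thus with two arms the Gaussian approximation
is never worse in order than it is for fixed distinct arms, although the risks
themselves can have order $N^{1/2}$. A third arm produces a much larger error.

\begin{Remark}
The proof builds on known devices: Skorokhod's embedding \cite{Sk}, the Bernoulli
factory \cite{KO,NP,HNP}, successive elimination \cite{EMM}, and running a strategy
on queued observations \cite{JGS}. Rejection sampling is used to convert one
statistical model into another in \cite{LBP}. Here the conversion has to be done
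online and must lose almost no observations.
\end{Remark}

The article is organized as follows. In Section~\ref{loc} we convert observations
from $P$ into observations from $Q$ when the parameter is approximately known. In
Section~\ref{str} this is used to convert strategies. Section~\ref{risk} contains
the proof of \eqref{a2} and of the bound $CK\ln N$ for independent arms. The
matching lower bounds are in Section~\ref{low}. In Section~\ref{one} we answer the
question of \cite{Koln19}. Section~\ref{disc} is a discussion.

\section{Conversion of Observations with Close Distributions}\label{loc}

In Sections \ref{loc}--\ref{risk}, $P$ and $Q$ are regular and have the same
information. The letters $c,C$ denote positive constants that depend only on
$P,Q,J,m$, and $\|\cdot\|_q$ is the $L^q$ norm.

The inequality $\sup_\vt p_\vt\le p_{\vt_0}+H\int_{J^+}p_\vt\,d\vt$ and (R1)
justify differentiation under the integral sign; the same argument applies to the
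other densities below. In particular $\varphi\in C^3$ and $I\in C^2$. The change of
parameter $\vt\mapsto\int^\vt I^{1/2}$ therefore preserves our assumptions, and we
take $I\equiv1$. To each observation $Y$ we attach a \emph{coin}, equal to $1$ with
probability $\beta(Y)$ and to $0$ otherwise. Its mean is $\varphi(\vt)$.

In this section $\vt_0\in J$ and $0<\delta\le\delta_0$ are known, where $\delta_0$
is a sufficiently small constant. The unknown parameter is $\vt=\vt_0+h$, and we put
\[
u=\max(1,|h|/\delta).
\]
We first give an exact but expensive sampling method. The next lemma is a
quantitative form of known results on Bernoulli factories \cite{NP,HNP,LKPR}.

\begin{Lemma}\label{coin}
Let $f:[0,1]\to[\eta,1-\eta]$ be of class $C^3$, with $|f''|\le A^2$,
$|f'''|\le A^3$ and $A\ge1$. From coins with unknown mean $p$ one can produce a coin
with mean $f(p)$, using on average at most $CA^2/\eta$ of them.
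\end{Lemma}

\begin{proof}
Let $x_n$ be the average of the first $n$ coins, $g(x)=x(1-x)f''(x)$ and
$F_n=f(x_n)-g(x_n)/(2n)$. Given $x_{2n}=x$, the variable $nx_n$ is hypergeometric.
So $x_n-x$ has mean zero, variance $x(1-x)/(2n-1)$ and third absolute moment at most
$Cn^{-3/2}$. Taylor's formula and $|g'|\le2A^3$ give
\[
\mE(F_n\mid x_{2n}=x)=f(x)+\frac{g(x)}{2(2n-1)}-\frac{g(x)}{2n}+O(A^3n^{-3/2}).
\]
Hence the statistic $D_n=F_{2n}-\mE(F_n\mid x_{2n})$ satisfies
$|D_n|\le CA^3n^{-3/2}$. Choose $j\ge0$ with probability $w_j$ proportional to
$2^{-3j/2}$, and put $\hat f=F_k+D_{2^jk}/w_j$. The sum telescopes, so
$\mE\hat f=\lim_n\mE F_n=f(p)$. If $k=\lceil CA^2/\eta\rceil$ with $C$ large, then
$|\hat f-f(x_k)|\le\eta$, and so $\hat f\in[0,1]$. Output $1$ with probability
$\hat f$. The mean number of coins used is $\sum_jw_j2^{j+1}k\le Ck$.
\end{proof}

\begin{Lemma}\label{samp}
Let $r_h$, $|h|\le2\delta$, be positive probability densities of class $C^3$ in $h$.
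Suppose that for an integer-valued function $\Psi\ge1$
\[
|\partial_h^j\ln r_h|\le\delta^{-j}\Psi\quad(j=1,2,3),\qquad\int\Psi^3r_h\le C .
\]
Using on average at most $C\delta^{-2}$ coins with mean $\varphi(\vt_0+h)$, one can
draw from $r_{h'}$. Here $h'\in[-2\delta,2\delta]$ is a function of $h$, and $h'=h$
if $|h|\le\delta$.
\end{Lemma}

\begin{proof}
Multiplying $\varphi^{-1}(p)-\vt_0$ by a smooth cutoff gives a function
$\chi:[0,1]\to[-2\delta,2\delta]$ with $|\chi^{(j)}|\le C\delta^{1-j}$ for $j\le3$,
such that $h'=\chi(\varphi(\vt_0+h))$ equals $h$ for $|h|\le\delta$. Put
$G=\sup_hr_h$. Since $G\le r_0+\delta^{-1}\Psi\int r_h\,dh$, we have
$\int\Psi^2G\le C$.

For each $y$ the function $g_y(h)=(r_h(y)/(eG(y)))^{1/\Psi(y)}$ takes values in
$[e^{-5},1-1/(2\Psi(y))]$, and $|g_y^{(j)}|\le C\delta^{-j}$. By Lemma~\ref{coin}
applied to $g_y\circ\chi$, a coin with mean $g_y(h')$ costs at most
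$C\Psi(y)\delta^{-2}$ on average. Propose $y$ from the density $G/\int G$ and accept
it if $\Psi(y)$ such coins all equal $1$. This is rejection sampling from $r_{h'}$.
The mean number of proposals is $e\int G$, so the mean total cost is at most
$C\delta^{-2}\int\Psi^2G$.
\end{proof}

Next we tie one observation to a stretch of Brownian motion. Let $s(y)$ be the score
at $\vt_0$ and $F$ its distribution under $P_{\vt_0}$. It has mean $0$ and variance
$1$. Let $(U,V)$ equal $(0,0)$ with probability $F\{0\}$ and have distribution
$(x+y)F(-dx)F(dy)/\mE s^+$ on $x,y>0$. Let $\tau$ be the exit time from $(-U,V)$ of
an independent standard Brownian motion $W$. By Skorokhod's theorem \cite{Sk},
$W_\tau$ has distribution $F$ and $\mE\tau=1$. Finally, draw $Y$ from $P_{\vt_0}$
conditioned on $s(Y)=W_\tau$.

We call $\omega=(U,V,(W_t)_{t\le\tau},Y)$ a \emph{piece} and denote its distribution
by $\Pi$. Consider two densities with respect to $\Pi$:
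\[
a_h=p_{\vt_0+h}(Y)/p_{\vt_0}(Y),\qquad b_h=\exp\bigl(hs(Y)-h^2\tau/2\bigr).
\]
An $a_h$-piece contains an observation from $P_{\vt_0+h}$. Conversely, it is obtained
from such an observation by drawing the other components from $\Pi(\cdot\mid Y)$. By
Girsanov's theorem, a $b_h$-piece results from the above construction when $W$ has
drift $h$. So, by the strong Markov property, the paths of independent $b_h$-pieces
join into a Brownian motion with drift $h$, and such a motion can be cut into
independent $b_h$-pieces. None of these operations requires knowing $h$.

\begin{Lemma}\label{mom}
We have $a_0=b_0=1$, and both families have score $s$ at $h=0$. For
$|h|\le2\delta_0$, the first three derivatives of $\ln a_h$ and $\ln b_h$ are bounded
by $\bar H=H(Y)+\tau$, and every moment of $\bar H$ under $a_h$ and under $b_h$ is
bounded by a constant.
\end{Lemma}

\begin{proof}
Only the moments need proof. H\"older's inequality gives $\mE s^+\ge c$, so $U+V$ has
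bounded moments under $\Pi$.

Under $a_h$, the moments of $H(Y)$ are bounded by (R1). Given $Y$ with $s(Y)>0$, we
have $V=s(Y)$, and $U$ has distribution $xF(-dx)/\mE s^+$. Given $U$ as well, $U+W$ is
a three-dimensional Bessel process run until it hits $U+V$. By scaling,
$\mE(\tau^k\mid Y)\le C_k(1+|s(Y)|)^{2k}$. The case $s(Y)<0$ is symmetric, and
$\tau=0$ if $s(Y)=0$.

Under $b_h$, the pair $(U,V)$ keeps its distribution. Whatever the drift, the motion
leaves the interval in each period of length $(U+V)^2$ with probability at least $c$.
Hence $\mE(\tau^k\mid U,V)\le C_k(U+V)^{2k}$. The probability of exit at $V$ is
\[
\frac{1-e^{-2hU}}{1-e^{-2h(U+V)}}\le\bigl(1+2|h|(U+V)\bigr)\frac U{U+V},
\]
and similarly at $-U$. Therefore $\mE H(Y)^k\le\mE_\Pi[H(Y)^k(1+U+V)]\le C_k$.
\end{proof}

We now turn $a_h$-pieces into $b_h$-pieces. Only Lemma~\ref{mom} is used, so the
construction also works with $a$ and $b$ interchanged. The idea is that on blocks of
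about $\delta^{-2}$ pieces the two distributions differ by a factor $1+O(\delta)$.
So the expensive method is needed only with probability $O(\delta)$.

Put $s_2=\partial_h^2\ln(a_h/b_h)|_{h=0}$. Since the scores coincide, $\mE_\Pi s_2=0$.
A \emph{block} is a sequence of pieces $\omega_1,\dots,\omega_T$, where $T$ is the
first index at which one of the inequalities
\[
\bar H(\omega_T)>\delta^{-1},\quad
\Bigl|\sum_{i\le T}s(\omega_i)\Bigr|>\delta^{-1},\quad
\Bigl|\sum_{i\le T}s_2(\omega_i)\Bigr|>\delta^{-1},\quad
\sum_{i\le T}\bar H(\omega_i)>\delta^{-2}
\]
holds. Thus $T\le2\delta^{-2}$. The block is \emph{bad} if the first inequality holds
and \emph{good} otherwise. Densities of blocks are taken with respect to the
distribution of a block of independent $\Pi$-pieces.

A block of independent $b_h$-pieces has density $B_h=\prod b_h(\omega_i)$. If we read
$a_h$-pieces and discard those with $\bar H>\delta^{-1}$, the retained ones form a
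block with density
\[
A_h=\one_{\rm good}\,\alpha(h)^{-T}\prod a_h(\omega_i),\qquad
\alpha(h)=\int_{\bar H\le1/\delta}a_h\,d\Pi .
\]

\begin{Lemma}\label{block}
Let $\eps=C_1\delta$ with a large constant $C_1$, and let
$r_h=(B_h-(1-\eps)A_h)/\eps$.

{\rm(i)} The functions $r_h$, $|h|\le2\delta$, satisfy the conditions of
Lemma~\ref{samp}.

{\rm(ii)} If $\delta<|h|\le\delta_0$ and $|h'|\le2\delta$, then
$(1-\eps)A_h+\eps r_{h'}\le e^\zeta B_h$ on good blocks, where
$\zeta=\delta e^{Cu^2}$.

{\rm(iii)} Under $B_h$, $|h|\le2\delta_0$, the block is bad with probability at most
$C\delta^{15}$, and $T\ge c(u\delta)^{-2}$ with probability at least $1/2$.
\end{Lemma}

\begin{proof}
By the moment bounds, $\ln\alpha$ and its first three derivatives are $O(\delta^4)$.
On a good block, $|\sum s|\le2/\delta$, $|\sum s_2|\le3/\delta$ and
$\sum\bar H\le2\delta^{-2}$. Hence $\psi(h)=\sum\ln(a_h/b_h)(\omega_i)$ satisfies
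\begin{equation}\label{b1}
\psi(0)=\psi'(0)=0,\qquad|\psi''(0)|\le3\delta^{-1},\qquad|\psi'''|\le4\delta^{-2}.
\end{equation}

(i) It follows that $|\partial_h^j(A_h/B_h-1)|\le C\delta^{1-j}$ on good blocks for
$0\le j\le3$ and $|h|\le2\delta$. For large $C_1$ the ratio
\[
r_h/B_h=1-(1-\eps)(A_h/B_h-1)/\eps
\]
thus lies in $[1/2,3/2]$ and has derivatives $O(\delta^{-j})$. On bad blocks
$r_h=B_h/\eps$. So $r_h$ is a positive probability density. The first derivative of
$\ln B_h$ is bounded by $|\sum s|+2\delta\sum\bar H$, and the next two by
$\sum\bar H$. We may therefore take $\Psi=\lceil C(1+\delta\bar H(\omega_T))\rceil$,
and
\[
\int\Psi^3r_h\le C+C\eps^{-1}\delta^{-2}\int_{\bar H>1/\delta}\bar H^3b_h\,d\Pi\le C .
\]

(ii) By \eqref{b1}, $A_h\le e^{C\delta u^3}B_h$. On good blocks $|\ln B_h|\le3u^2$ and
$r_{h'}\le\frac32B_{h'}\le C$. So the left side is at most
$(e^{C\delta u^3}+C\delta e^{3u^2})B_h\le e^\zeta B_h$.

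(iii) The first claim follows from Markov's inequality and $T\le2\delta^{-2}$. For the
second, the means of $s$ and $s_2$ under $b_h$ are $O(u\delta)$. By the inequalities of
Markov and Kolmogorov, each of the four stopping conditions occurs within
$c(u\delta)^{-2}$ steps with probability at most $1/8$, if $c$ is small.
\end{proof}

A \emph{transformer} reads $a_h$-pieces and coins, and emits pieces on request. It
begins a new block when a piece is requested and the previous block is used up. With
probability $1-\eps$ the new block consists of retained input pieces, each read only
when it is requested. With probability $\eps$ the whole block is drawn at once from
$r_{h'}$ by Lemma~\ref{samp}. The block has density $(1-\eps)A_h+\eps r_{h'}$, which is
exactly $B_h$ if $|h|\le\delta$.

To analyze the case $\delta<|h|\le\delta_0$ we introduce an \emph{oracle} that knows
$h$. It intervenes at the beginning of each block with probability $1-e^{-\zeta}$,
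independently of everything else. It also intervenes whenever a bad block has been
drawn from $r_{h'}$. In both cases it supplies the block itself, free of charge, from
the density proportional to
\[
B_h-e^{-\zeta}\one_{\rm good}\bigl((1-\eps)A_h+\eps r_{h'}\bigr).
\]
This is nonnegative by Lemma~\ref{block}(ii). For $|h|\le\delta$ the oracle does
nothing. With the oracle, the blocks are always independent with density $B_h$. Since
$T$ is a stopping time, the emitted pieces are independent $b_h$-pieces.

Let $\Gamma$ be the number of coins and discarded pieces spent by the transformer. A
full block contributes on average at most $C\eps\delta^{-2}+C\le C/\delta$ to $\Gamma$.
Suppose that $M$ pieces are requested, each request being based on the past only, and
that $\kappa$ blocks are begun. Whether a block is begun is independent of that block.
Wald's identity and Lemma~\ref{block}(iii) give
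$\frac12\mE\kappa\le1+C(u\delta)^2\mE M$, and hence
\begin{equation}\label{b2}
\mE\Gamma\le C(\delta^{-1}+u^2\delta\,\mE M).
\end{equation}

The \emph{converter} consists of two transformers. The first is built for $P$. It turns
observations into $b_h$-pieces, whose paths are joined into one path. This path is cut
into $b_h$-pieces for the family $Q$. The second transformer turns them into
$a_h$-pieces for $Q$, and their components $Y$ are the outputs. Both transformers take
their coins from fresh observations from $P$.

\begin{Theorem}\label{conv}
Let $|h|\le\delta_0$, and let the converter, assisted by the oracle, produce
$n\ge\delta^{-2}$ outputs. They are independent with distribution $Q_{\vt_0+h}$. If
$\nu_j$ observations are read for the first $j$ outputs and $\kappa$ blocks are begun in
all, then
\begin{equation}\label{b3}
\mE\max_{j\le n}(\nu_j-j)^+\le Cu^2\delta n,\qquad\|\kappa\|_5\le Cu^2\delta^2n .
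\end{equation}
\end{Theorem}

\begin{proof}
The distribution of the outputs follows from the construction. Suppose that the first
$j$ outputs use Brownian time $t_j$ and $M_j$ pieces from the first transformer. Then
\[
\nu_j\le M_j+\Gamma_1+\Gamma_2,\qquad
\sum_{i<M_j}\tau_i\le t_j\le\sum_{i\le j}\tilde\tau_i .
\]
Here $\Gamma_1,\Gamma_2$ are the totals for the two transformers, $\tau_i$ are the
durations of the pieces emitted by the first, and $\tilde\tau_i$ is the Brownian time
between the ends of successive retained inputs of the second. Each of these two
sequences is i.i.d.\ with bounded moments. Both have mean $1+O(u\delta)$, because $P$
and $Q$ have information $1$.

Kingman's inequality \cite{King} states that the supremum of a random walk whose steps
have mean $-\mu<0$ and variance $v$ has mean at most $v/(2\mu)$. So for all $k$
\[
\sum_{i\le k}\tilde\tau_i\le(1+Cu\delta)k+S,\qquad
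\sum_{i\le k}\tau_i\ge(1-Cu\delta)k-S,
\]
where $\mE S\le C/\delta\le C\delta n$. Hence $M_j\le j+C(u\delta n+S)$ for $j\le n$,
and $\mE M_n\le Cn$. With \eqref{b2} this proves the first estimate.

For the second, let $\xi_i\ge0$ be i.i.d.\ with $\Pr(\xi_i\ge a)\ge c$. The walk with
steps $1-(2/c)\one\{\xi_i\ge a\}$ has bounded steps of mean at most $-1$, so its
supremum $S'$ has an exponential tail. Also $k\le Ca^{-1}\sum_{i\le k}\xi_i+S'$ for all
$k$. Apply this to the durations $\tau_i$ with $a=1/2$. Since $\|t_n\|_5\le Cn$, we get
$\|M_n\|_5\le Cn$. Then apply it to the block lengths of each transformer with
$a=c(u\delta)^{-2}$.
\end{proof}

\section{Conversion of Strategies}\label{str}

Put $\Lambda=\ln N$. Since $\cL\le CN$, we may assume in what follows that $N$ is large
and $K\le N$. Let $\hat\vt_n$ be the point of $J$ at which $\varphi$ is closest to the
average of the first $n$ coins of a given action. By Hoeffding's inequality,
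\begin{equation}\label{c1}
\Pr(|\hat\vt_n-\vt|>t)\le2e^{-cnt^2}.
\end{equation}
Choose $\rho_n=C_0(\Lambda/n)^{1/2}$ with $C_0\ge1$ so that the right side is at most
$2N^{-4}$ at $t=\rho_n$. We call the estimate \emph{accurate} if
$|\hat\vt_n-\vt|\le\rho_n$.

\begin{Theorem}\label{transfer}
For every strategy $\sigma$ for $Q$ there are strategies $\sigma',\sigma''$ for $P$ such
that for all $\theta\in J^K$ and all $\ell$
\begin{gather}
\mE_{\sigma',\theta}\,n_\ell\le\mE_{\sigma,\theta}\,n_\ell
+C(\Lambda\,\mE_{\sigma,\theta}\,n_\ell)^{1/2}+C\Lambda,\label{c2}\\
L_N^P(\sigma'',\theta)\le L_N^Q(\sigma,\theta)+C_KN^{1/4}
+C_KN^{-1/4}\|\cL\|_{5/4}.\label{c3}
\end{gather}
The norm in \eqref{c3} is taken under $\sigma''$ and $\theta$.
\end{Theorem}

\begin{proof}
\emph{Construction.} We run $\sigma$ virtually. When it asks for an observation of
action $\ell$, we apply that action until the following procedure yields its next
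output.

First read $v_0=\lceil C\Lambda\rceil$ observations, with $C$ so large that
$\rho_{v_0}\le\delta_0$. Phase $k=0,1,\dots$ produces $v_k=2^kv_0$ outputs. It runs the
converter on fresh observations with $\vt_0=\hat\vt_{v_k}$ and $\delta=\delta_k$, where
\[
\delta_k=\rho_{v_k}\ \text{ for }\sigma',\qquad
\delta_k=\min(\rho_{v_k},z_kv_k^{-1/2})\ \text{ for }\sigma'',\qquad
z_k=z\max(1,N^{1/8}v_k^{-1/4}).
\]
Here $z\ge1$ is a large constant. In both cases $v_k\ge\delta_k^{-2}$. If necessary we
read ahead, so that $\max(\nu_j,j)$ observations have been taken by the $j$th output of
the phase. Those that the converter has not used by the end of the phase are dropped.
Then $\hat\vt_{v_k}$ is available when it is needed. Moreover, the $N$ real steps end no
later than the virtual run does, and at that moment we stop.

\emph{The assisted run.} Consider the same process with the oracle, continued until the
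virtual run ends. Here the oracle also replaces each inaccurate estimate by the true
value. Given the past, the outputs of each phase are independent with distribution
$Q_{\theta_\ell}$. So the virtual run has exactly the distribution of $\sigma$ under $Q$.

Let $u_k$ be the value of $u$ in phase $k$ of action $\ell$. If $\delta_k=\rho_{v_k}$,
then $u_k=1$. Otherwise \eqref{c1} gives
\begin{equation}\label{c4}
\Pr(u_k>t)\le2\exp(-cz_k^2t^2),\qquad t\ge1 .
\end{equation}
Put $\bar n=\mE_{\sigma,\theta}\,n_\ell+v_0$. Phase $k$ is begun only if the virtual
count exceeds $v_k-v_0$. This event has probability at most $\min(1,\bar n/v_k)$ and is
decided before the phase starts. By \eqref{b3} and H\"older's inequality with
$\|u_k^2\|_4\le C$, the mean number of observations of action $\ell$ is at most
\begin{equation}\label{c5}
\bar n+C\sum_k\delta_kv_k\min(1,\bar n/v_k)^{3/4}\le\bar n+
\begin{cases}
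C(\Lambda\bar n)^{1/2}&\text{for }\sigma',\\
C(\bar n^{1/2}+N^{1/4})&\text{for }\sigma''.
\end{cases}
\end{equation}
For $\sigma'$ the real and assisted runs agree during the $N$ real steps unless an
estimate is inaccurate. This has probability at most $2N^{-2}$, and \eqref{c2} follows.

\emph{Removing the oracle for $\sigma''$.} Let $\mathcal B$ be the event that the real
run contains an inaccurate estimate, or a bad block in a phase with $|h|>\delta_k$. If
the estimate of such a phase is accurate, then $\delta_k<\rho_{v_k}$. This forces
$v_k\ge cN^{1/2}\Lambda^{-2}$ and $\delta_k\le CN^{-1/5}$. At most $CN$ blocks are begun
in the real run, so Lemma~\ref{block}(iii) gives $\Pr(\mathcal B)\le CN^{-2}$.

Let $Z$ be the sum of $\zeta$ over the blocks with $|h|>\delta_k$ begun in the real run.
Let $Z^*$ be the same sum for the assisted run, and $\cL^*$ the loss of that run. For
large $z$, \eqref{b3} and \eqref{c4} show that one phase contributes to $\|Z^*\|_5$ at
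most
\[
C\delta_k^3v_k\bigl\|e^{Cu_k^2}\one\{u_k>1\}\bigr\|_5
\le Cz_k^3e^{-cz_k^2}v_k^{-1/2}\le Cz_k^{-4}v_k^{-1/2}
\le C\min\bigl(v_k^{-1/2},(v_k/N)^{1/2}\bigr).
\]
Summing over phases and actions gives $\|Z^*\|_5\le CKN^{-1/4}$.

Condition on a real run outside $\mathcal B$. The oracle leaves it unchanged with
probability $e^{-Z}$. If $Z>y$ for some $y\le1$, then with probability at least $e^{-1}$
the oracle does not intervene before the block at which the sum first exceeds $y$, and
then $Z^*>y$. Therefore
\[
\mE[\cL e^{-Z}]\le\mE\cL^*+CN\Pr(\mathcal B),\qquad
\mE(Z\wedge1)^5\le e\,\mE(Z^*)^5+\Pr(\mathcal B).
\]
Since $1\le e^{-Z}+Z\wedge1$, H\"older's inequality yields
\[
L_N^P(\sigma'',\theta)\le\mE\cL^*+C+C_KN^{-1/4}\|\cL\|_{5/4}.
\]
Write $L=L_N^Q(\sigma,\theta)$. By \eqref{c5},
\[
\mE\cL^*\le L+C_K(L^{1/2}+N^{1/4})\le L+C_K(N^{-1/4}L+N^{1/4}).
\]
If $L\le\|\cL\|_{5/4}$, this proves \eqref{c3}. Otherwise
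$L_N^P(\sigma'',\theta)\le\|\cL\|_{5/4}<L$, and \eqref{c3} is trivial.
\end{proof}

Multiplying \eqref{c2} by $\Delta_\ell$ and using
$\Delta(\Lambda n)^{1/2}\le\Delta^2n+\Lambda$, we obtain
\begin{equation}\label{c6}
L_N^P(\sigma',\theta)\le L_N^Q(\sigma,\theta)
+C\sum_\ell\Delta_\ell^2\,\mE_{\sigma,\theta}\,n_\ell+CK\Lambda .
\end{equation}

\section{Comparison of Risks}\label{risk}

The remainders in \eqref{c3} and \eqref{c6} depend on the strategy. We show that a
strategy with a large remainder can be improved by about as much. Some procedures below
last more than $N$ steps. They are cut off at step $N$, which can only reduce their
losses.

\emph{Screening with precision $\eta$} is the following version of successive
elimination. Let $\gamma_n=\rho_n\max m'$. In round $n$, apply every remaining action
once. Delete those whose estimated income $m(\hat\vt_n)$ is more than $6\gamma_n$ below
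that of the leader. Stop after the first round with $8\gamma_n<\eta$, or after round $N$.

With probability at least $1-2N^{-2}$ all estimates are accurate. In that case:
\begin{itemize}
\item no best action is deleted, and the leader of round $n$ has
$\Delta_\ell\le2\gamma_n$;
\item an action deleted in round $n$ has $\Delta_\ell>4\gamma_n$;
\item an action with $\Delta_\ell>8\gamma_n$ does not survive round $n$.
\end{itemize}
Action $\ell$ is then applied at most $1+C\Lambda\max(\Delta_\ell,\eta)^{-2}$ times. Since
$\int_0^\infty\Delta\max(\Delta,\eta)^{-2}d\eta\le2$, screening with $\eta$ uniformly
distributed on $(0,\bar\eta)$ has expected loss at most
\begin{equation}\label{d1}
CK(1+\Lambda/\bar\eta).
\end{equation}

\begin{Lemma}\label{two}
Let $K=2$, $\Delta=|m(\theta_1)-m(\theta_2)|$ and $A\ge1$. For every strategy $\sigma$
there is a strategy $\bar\sigma$ for the same family such that for all $\theta$
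\[
L_N(\bar\sigma,\theta)\le(1-A\Delta)^+L_N(\sigma,\theta)+CA\Lambda .
\]
\end{Lemma}

\begin{proof}
Screen with $\eta$ uniform on $(0,1/A)$. If one action remains, apply it to the end.
Otherwise start $\sigma$ afresh. If the estimates are accurate, a single remaining action
is a best one, and $\sigma$ can be started within the horizon only if $\eta>\Delta$. The
latter has probability $(1-A\Delta)^+$. It remains to add \eqref{d1}.
\end{proof}

\begin{Theorem}\label{main2}
$d_N^2(P,Q)\le C\ln N$.
\end{Theorem}

\begin{proof}
By \eqref{c6}, $L_N^P(\sigma',\theta)\le(1+A\Delta)L_N^Q(\sigma,\theta)+C\Lambda$ with a
constant $A\ge1$. Apply Lemma~\ref{two} to $\sigma'$ and note that
$(1-A\Delta)^+(1+A\Delta)\le1$. The roles of $P$ and $Q$ are symmetric.
\end{proof}

With more actions, one that is known to be inferior may still be worth applying for what
it reveals about the others. Independence excludes this.

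\begin{Theorem}\label{indep}
If $\theta_1,\dots,\theta_K$ are independent under $\lambda$, then
$|R_N^{B,P}(\lambda)-R_N^{B,Q}(\lambda)|\le CK\ln N$.
\end{Theorem}

\begin{proof}
Let $\sigma$ be a strategy for $Q$ with average loss at most $R+1$, where
$R=R_N^{B,Q}(\lambda)$. By \eqref{c6} and symmetry it suffices to show that
\begin{equation}\label{d2}
\int\sum_\ell\Delta_\ell^2\,\mE_{\sigma,\theta}\,n_\ell\;\lambda(d\theta)\le CK\Lambda .
\end{equation}
We construct a competitor to $\sigma$. Screen with $\eta$ uniform on $(0,\bar\eta)$, where
$\bar\eta=\max_Jm-\min_Jm$. Let $\mathcal D$ be the record of the screening, including
$\eta$. For each deleted action draw $\tilde\theta_\ell$ from its posterior distribution,
and for the other actions put $\tilde\theta_\ell=\theta_\ell$. The coordinates of $\theta$
are independent given $\mathcal D$, so $(\tilde\theta,\mathcal D)$ is distributed as
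$(\theta,\mathcal D)$.

Now start $\sigma$ afresh. When it asks for a deleted action $\ell$, give it an artificial
observation from $Q_{\tilde\theta_\ell}$ and actually apply the last leader. Then $\sigma$
runs as under the parameter $\tilde\theta$. Its counts $n_\ell$ are independent of
$\mathcal D$ given $\tilde\theta$.

With probability at least $1-4N^{-2}$ the estimates are accurate for both $\theta$ and
$\tilde\theta$. Both maximal incomes are then attained at remaining actions, so they are
equal. Let $\tilde\Delta_\ell$ be the gaps of $\tilde\theta$. A request for a remaining
action costs $\tilde\Delta_\ell$, and a request for a deleted action costs at most
$\tilde\Delta_\ell/2$. The average loss of the competitor is at least $R$, so by \eqref{d1}
\[
R\le CK\Lambda+R+1-\tfrac12\,\mE\sum_\ell\one\{\ell\text{ deleted}\}\tilde\Delta_\ell n_\ell .
\]
Given $\tilde\theta$, an action with $\tilde\Delta_\ell>8\gamma_N$ is deleted with
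probability at least $\tilde\Delta_\ell/\bar\eta-2N^{-2}$. This bounds the contribution of
such actions to \eqref{d2}. The other actions contribute at most
$64\gamma_N^2N\le C\Lambda$.
\end{proof}

In the general case we remove the last term of \eqref{c3}. We use the MOSS strategy
\cite{AB}, whose expected loss in $n$ steps with incomes in $[0,1]$ is at most
$49(Kn)^{1/2}$. We apply it to the coins. Differences of $\varphi$ and of $m$ are
comparable, so its loss in our sense is at most $C(Kn)^{1/2}$.

\begin{Lemma}\label{many}
Fix $K$ and $A\ge1$, and let $N$ be large enough. For every strategy $\sigma$ there is a
strategy $\bar\sigma$ for the same family such that for all $\theta$
\[
L_N(\bar\sigma,\theta)\le L_N(\sigma,\theta)-AN^{-1/4}\|\cL\|_{5/4}+C_KAN^{1/4},
\]
where the norm is taken under $\sigma$ and $\theta$.
\end{Lemma}

\begin{proof}
In this proof the constants may depend on $K$. Let
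$\varphi^*=\max_\ell\varphi(\theta_\ell)$. For a run of $\sigma$ with actions $y_i$ and
coins $\xi_i$, put
\[
G_t=\sum_{i\le t}\bigl(\varphi^*-\varphi(\theta_{y_i})\bigr),\qquad X=N^{-1/2}G_N .
\]
Then $X\le N^{1/2}$ and $\cL\le CN^{1/2}X$.

For $1\le x\le N^{1/2}$ define a strategy $\sigma_x$ as follows. Run MOSS for
$\lceil N/x\rceil$ steps, and let $\hat\varphi$ be the average of its coins. This costs at
most $C(N/x)^{1/2}$, and $\mE|\hat\varphi-\varphi^*|\le C(x/N)^{1/2}$. Then start $\sigma$
afresh. Raise an alarm at the first $t$ with
\[
t\hat\varphi-\sum_{i\le t}\xi_i\ge xN^{1/2}/2,
\]
and after the alarm start MOSS afresh.

We compare $\sigma_x$ with the uninterrupted run of $\sigma$. The events
\[
F_1=\bigl\{|\hat\varphi-\varphi^*|\le xN^{-1/2}/16\bigr\},\qquad
F_2=\Bigl\{\max_{t\le N}\Bigl|\sum_{i\le t}(\xi_i-\varphi(\theta_{y_i}))\Bigr|
\le xN^{1/2}/16\Bigr\}
\]
fail with probabilities at most $Cx^{-1/2}$ and $Cx^{-2}$, respectively. On $F_1\cap F_2$
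the alarm statistic is within $xN^{1/2}/8$ of $G_t$. So on this event an alarm implies
$X\ge3x/8$. Conversely, $X>x$ implies an alarm at a time when $G_t\le3xN^{1/2}/4$, which
saves a loss of at least $cxN^{1/2}$. The event $F_1$ is independent of the run of
$\sigma$, and $\Pr(F_1)\ge1/2$ if $x\ge x_0$, a constant. For such $x$,
\[
N^{-1/2}\bigl(L_N(\sigma_x,\theta)-L_N(\sigma,\theta)\bigr)
\le-cx\Pr(X>x)+C\Pr(X\ge3x/8)+Cx^{-1/2}.
\]

Let $\bar\sigma$ use $\sigma_x$ with probability $qx^{1/4}$ for each
$x=2^j\in[x_0,N^{1/2}]$, and $\sigma$ with the remaining probability. Here
$q=C_2AN^{-1/4}$, so these probabilities sum to $O(N^{-1/8})$. Summing over $x$ gives
\[
L_N(\bar\sigma,\theta)-L_N(\sigma,\theta)
\le qN^{1/2}\,\mE(-cX^{5/4}+CX^{1/4}+C)\le qN^{1/2}(C-c\|X\|_{5/4}).
\]
The constants $c,C$ do not depend on $C_2$, and a large $C_2$ gives the claim.
\end{proof}

\begin{Theorem}\label{mainK}
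$d_N^K(P,Q)\le C_KN^{1/4}$ for every $K$.
\end{Theorem}

\begin{proof}
Apply Lemma~\ref{many} to $\sigma''$, with $A$ at least the constant in \eqref{c3}.
\end{proof}

\section{Unimprovability of the Estimates. Bernoulli Case}\label{low}

Let $J\subset(0,\pi)$. Let $P_\vt$ be the Bernoulli distribution with mean
$p=m(\vt)=\sin^2(\vt/2)$, and let $Q_\vt$ be Gaussian with mean $\vt$ and variance $1$. Both
families have information $1$. The Kullback--Leibler divergence between $Q_\vt$ and
$Q_{\vt+\eta}$ is $\eta^2/2$. For $P$, Taylor's formula gives
\begin{equation}\label{e1}
\KL(\vt,\vt+\eta)=\tfrac12\eta^2\bigl(1-\kappa_0\eta+O(\eta^2)\bigr),\qquad
\KL(\vt+\eta,\vt)=\tfrac12\eta^2\bigl(1+\kappa_0\eta+O(\eta^2)\bigr),
\end{equation}
where $\kappa_0=(1-2p)/(6\sqrt{p(1-p)})$. We use the standard information inequality (see
\cite{GMS}): for any strategy, parameters $\theta^0,\theta^1$ and event $F$,
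\begin{equation}\label{e2}
\sum_\ell\KL(\theta_\ell^0,\theta_\ell^1)\,\mE_0n_\ell
\ge{\Pr}_0(F)\ln\frac1{\Pr_1(F)}-\ln2 .
\end{equation}

\begin{Theorem}\label{lower}
For these families and large $N$, $d_N^2(P,Q)\ge c\ln N$, and $d_N^K(P,Q)\ge cN^{1/4}$ for
$K\ge3$. In both cases the Bayesian risks differ by this much for some two-point prior.
\end{Theorem}

\begin{proof}
\emph{Two actions.} This part is the argument of Lai and Robbins \cite{LR}. By \eqref{e1}
there are $\vt_-<\vt_*<\vt_+$ in $J$ for which $\KL(\vt_-,\vt_+)$ differs between $P$ and
$Q$. Give equal weights to $\theta^0=(\vt_*,\vt_-)$ and $\theta^1=(\vt_*,\vt_+)$. It suffices
to show that for either family
\[
R_N^B=\bigl(\tfrac12+o(1)\bigr)\frac{m(\vt_*)-m(\vt_-)}{\KL(\vt_-,\vt_+)}\ln N .
\]
For the upper bound, apply the second action until the likelihood ratio of $\theta^0$ to
$\theta^1$ exceeds $N$, and then switch to the first. Under $\theta^1$ the switch has
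probability at most $1/N$. Under $\theta^0$ it takes $(1+o(1))\ln N/\KL(\vt_-,\vt_+)$ steps on
average. For the lower bound, put $F=\{n_2\le N/2\}$. A strategy with losses $O(\ln N)$ has
$\Pr_1(F)+\Pr_0(F^c)=O(N^{-1}\ln N)$, and \eqref{e2} applies.

\emph{Three actions.} Larger $K$ is handled by adding copies of the first action. Fix
$\vt_\circ<\vt_*$ in the interior of $J$, with $\kappa_0\ne0$ at $\vt_\circ$. Put
$d=m(\vt_*)-m(\vt_\circ)$, $g=N^{-1/2}$ and $|\eta|=AN^{-1/4}$, where $A$ is a large constant
and the sign is chosen so that $\kappa_0\eta>0$. Give weights $3/4$ and $1/4$ to
\[
\theta^0=(\vt_*,\ \vt_*-g,\ \vt_\circ),\qquad\theta^1=(\vt_*,\ \vt_*+g,\ \vt_\circ+\eta).
\]
The third action is the worst in both cases, but it reveals which of the other two is the
best. Let $\sigma$ be a Bayesian strategy for $P$ and $R$ its risk. Let $w_i$ be the part of
$R$ due to the third action under $\theta^i$, so that $w_0+w_1\le R$.

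We first show that $w_0-w_1\ge c\eta^{-2}$. One possible strategy applies the third action
until the likelihood ratio leaves $(A^{-2},A^2)$, and then applies the action that this ratio
favours. Its error probabilities are at most $A^{-2}$, so errors cost at most
$CNgA^{-2}=C\eta^{-2}$. By Wald's identity the test lasts at most $(4\ln A+o(1))\eta^{-2}$
steps on average. Hence
\[
\limsup_{N\to\infty}\eta^2R\le4d\ln A+C .
\]
With $F=\{n_2\le N/2\}$, the strategy $\sigma$ therefore has
$\Pr_1(F)+\Pr_0(F^c)\le CR/(Ng)\le CA^{-2}\ln A$. The first two actions contribute at most
$CNg^2=C$ to the left side of \eqref{e2}. So
\[
\liminf_{N\to\infty}\eta^2\,\mE_0n_3\ge4\ln A-C\ln\ln A .
\]
Since $w_0=\frac34d\,\mE_0n_3$ and $w_0-w_1\ge2w_0-R$, the claim follows for large $A$. We now
fix $A$.

Next we imitate $\sigma$ in the Gaussian bandit. Interpolate the partial sums of the
observations of each action by independent Brownian bridges. This gives a Brownian motion with
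drift $\theta_\ell$, whose path up to time $t$ requires $\lceil t\rceil$ observations. Let
$p_i=m(\theta_\ell^i)$. To produce a Bernoulli observation of action $\ell\in\{2,3\}$, follow the
motion until the likelihood ratio of $\theta^1$ to $\theta^0$ for the new stretch reaches $p_1/p_0$
or $(1-p_1)/(1-p_0)$. Output $1$ in the first case and $0$ in the second. The probabilities of the
two exits under $\theta^1$ and $\theta^0$ have these ratios, which forces the output to have mean
$p_i$ under $\theta^i$. For the first action, apply it once and draw an artificial observation.

Each duration is the exit time of a Brownian motion with drift from an interval of bounded length,
so its variance is bounded. By Wald's identity, its mean is the ratio of the Bernoulli divergence to
the Gaussian one. By \eqref{e1} this is $1+O(g)$ for the second action. For the third it is
$1-\kappa_0\eta+O(\eta^2)$ under $\theta^0$ and $1+\kappa_0\eta+O(\eta^2)$ under $\theta^1$.

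If the imitation ends before step $N$, fill the remaining steps with the first action. Their mean
number is at most $C(N^{1/2}+Ng+|\eta|\,\mE n_3)=O(N^{1/2})$, and each costs $O(g)$. Altogether,
\[
R_N^{B,Q}\le R-\kappa_0\eta(w_0-w_1)+O(\eta^2+g)R+O(1)\le R-cN^{1/4}. \qedhere
\]
\end{proof}

The prior in the first part is a product measure. So the order $\ln N$ in Theorem~\ref{indep} is
exact as well.

\section{One-Armed Bandit. Batch and One-by-One Processing}\label{one}

Let a Brownian motion with unknown drift $w\in\mathbb R$ be observed, and put
\[
r=\inf_{\tau\le1}\,\sup_{w\in\mathbb R}\,(w^+-w\,\mE_w\tau),
\]
where $\tau$ ranges over randomized stopping times. Comparing $w=1$ with $w=-1$ shows that $r>0$.

\begin{Theorem}\label{onearm}
Let $P$ be regular and let $\vt_*$ be an interior point of $J$. Then
\[
R_N^{M,P}(\{\vt_*\}\times J)=r(D_*N)^{1/2}+O(\ln N),\qquad D_*=m'(\vt_*)^2/I(\vt_*).
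\]
\end{Theorem}

\begin{proof}
The value $D_*$ does not depend on the parametrization. By Theorem~\ref{main2} we may assume that
$P_\vt$ is Gaussian with mean $\vt$ and variance $1$, and that $\vt_*=0$. The ratio of
$|m(\vt)-m(0)|$ to $m'(0)|\vt|$ and its inverse are at most $1+C|\vt|$. By Lemma~\ref{two},
replacing $m$ by its linear part therefore changes the minimax risk by $O(\Lambda)$. So let
$m(\vt)=\vt$.

The continuous-time problem with horizon $N$ has minimax risk $rN^{1/2}$ by scaling. Interpolation
by Brownian bridges implements a stopping time $\tau$ with $\lceil\tau\rceil$ applications of the
second action. Hence $R_N^{M,P}\le rN^{1/2}+C$.

Conversely, take a discrete strategy. Observations of the first action can be generated
artificially, so $n_2$ is a randomized stopping time for the observations of the second. We extend
it to all real drifts. Choose $b>0$ with $[-2b,2b]\subset J$, and let $t_0=A\Lambda$ with $A$ large.
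Observe the motion $X$ up to time $t_0$, and stop if it hits $-bt_0$. Otherwise, if
$X_{t_0}\ge bt_0$, continue to time $N$. In the remaining case apply the stopping time $n_2$ to the
subsequent increments, and cut it off at time $N$.

For $\vt<0$, Wald's identity bounds the loss of the initial stage by $bt_0$, and the second case has
probability at most $e^{-(b+|\vt|)^2t_0/2}$. For $\vt>0$, the first case has probability at most
$\min(2e^{-b^2t_0/2},e^{-2\vt bt_0})$. For $|\vt|>2b$, the third case has probability at most
$e^{-\vt^2t_0/8}$. Each of these probabilities, multiplied by $N|\vt|$, is bounded if $A$ is large.
For $\vt\in J$, the third case adds at most the loss of the discrete strategy. Thus
$rN^{1/2}\le R_N^{M,P}+C\Lambda$.
\end{proof}

For Gaussian incomes $D_*=D$, so $r$ is the constant evaluated numerically in \cite{Koln19}. Now let
the observations be the incomes themselves, with bounded variances and with variance $D$ at $\vt_*$.
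The Cram\'er--Rao inequality gives $D_*\le D$, with equality exactly when the score at $\vt_*$ is an
affine function of the income. Equality holds for Bernoulli, Poisson and exponential incomes, and for
every natural exponential family. For them, one-by-one processing improves on the batch value
$r(DN)^{1/2}$ by at most $O(\ln N)$.

If the score is not affine, one-by-one processing gains the factor $(D_*/D)^{1/2}<1$, in agreement with
the local theory \cite{Adu}. For the logistic location family $D=\pi^2/3$ and $D_*=3$, so the factor
is $3/\pi$.

\section{Discussion}\label{disc}

For one and two arms, the Fisher information and the mean income determine the attainable loss
functions up to $O(\ln N)$. So every upper or lower bound for the Gaussian bandit on $J^2$ holds,
with this correction, for every regular family with the same information. Equality of information
is necessary: if it fails at some point, Theorem~\ref{onearm} gives $d_N^2(P,Q)\ge cN^{1/2}$.

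With three arms the error can be as large as $N^{1/4}$, and no larger. An inferior action may be
applied about $N^{1/2}$ times just to learn about the others. The skewness of its distribution changes
the price of this information by a relative amount of order $N^{-1/4}$. By Theorem~\ref{indep}, this
effect requires dependence between the arms.

We have treated one-parameter families on a compact interval, so Bernoulli probabilities must stay away
from $0$ and $1$. The constants are not optimized, and no claim is made about the computing time of the
converted strategies. For $K\ge3$ we have not determined whether the minimax risks on the full cube
$J^K$ are closer than $N^{1/4}$.

\begin{thebibliography}{99}

\bibitem{Robbins}
\textsc{Robbins, H.} (1952). Some aspects of the sequential design of experiments.
\textit{Bull. Amer. Math. Soc.} \textbf{58} 527--535.

\bibitem{BF}
\textsc{Berry, D. A.} and \textsc{Fristedt, B.} (1985).
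\textit{Bandit Problems: Sequential Allocation of Experiments}. Chapman \& Hall, London.

\bibitem{Koln19}
\textsc{Kolnogorov, A.} (2019). Gaussian one-armed bandit and optimization of batch data processing.
arXiv:1901.08845.

\bibitem{Adu}
\textsc{Adusumilli, K.} (2025). Risk and optimal policies in bandit experiments.
\textit{Econometrica} \textbf{93} 1003--1029.

\bibitem{KW}
\textsc{Kuang, X.} and \textsc{Wager, S.} (2024). Weak signal asymptotics for sequentially randomized
experiments. \textit{Management Science} \textbf{70}.

\bibitem{FG}
\textsc{Fan, L.} and \textsc{Glynn, P. W.} (2021). Diffusion approximations for Thompson sampling.
arXiv:2105.09232.

\bibitem{HP}
\textsc{Hirano, K.} and \textsc{Porter, J. R.} (2023). Asymptotic representations for sequential
decisions, adaptive experiments, and batched bandits. Preprint.

\bibitem{ZIY}
\textsc{Zhu, Y.}, \textsc{Izzo, Z.} and \textsc{Ying, L.} (2023). Continuous-in-time limit for Bayesian
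bandits. \textit{J. Mach. Learn. Res.} \textbf{24} 1--35.

\bibitem{KK}
\textsc{Kobzar, V. A.} and \textsc{Kohn, R. V.} (2022). A PDE-based analysis of the symmetric two-armed
Bernoulli bandit. arXiv:2202.05767.

\bibitem{LR}
\textsc{Lai, T. L.} and \textsc{Robbins, H.} (1985). Asymptotically efficient adaptive allocation rules.
\textit{Adv. Appl. Math.} \textbf{6} 4--22.

\bibitem{LC}
\textsc{Le Cam, L.} (1964). Sufficiency and approximate sufficiency.
\textit{Ann. Math. Statist.} \textbf{35} 1419--1455.

\bibitem{Sk}
\textsc{Skorokhod, A. V.} (1965). \textit{Studies in the Theory of Random Processes}.
Addison-Wesley, Reading.

\bibitem{KO}
\textsc{Keane, M. S.} and \textsc{O'Brien, G. L.} (1994). A Bernoulli factory.
\textit{ACM Trans. Model. Comput. Simul.} \textbf{4} 213--219.

\bibitem{NP}
\textsc{Nacu, \c{S}.} and \textsc{Peres, Y.} (2005). Fast simulation of new coins from old.
\textit{Ann. Appl. Probab.} \textbf{15} 93--115.

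\bibitem{HNP}
\textsc{Holtz, O.}, \textsc{Nazarov, F.} and \textsc{Peres, Y.} (2011). New coins from old, smoothly.
\textit{Constr. Approx.} \textbf{33} 331--363.

\bibitem{EMM}
\textsc{Even-Dar, E.}, \textsc{Mannor, S.} and \textsc{Mansour, Y.} (2006). Action elimination and
stopping conditions for the multi-armed bandit and reinforcement learning problems.
\textit{J. Mach. Learn. Res.} \textbf{7} 1079--1105.

\bibitem{JGS}
\textsc{Joulani, P.}, \textsc{Gy\"orgy, A.} and \textsc{Szepesv\'ari, C.} (2013). Online learning under
delayed feedback. In \textit{Proc. 30th Int. Conf. on Machine Learning}.

\bibitem{LBP}
\textsc{Lou, M.}, \textsc{Bresler, G.} and \textsc{Pananjady, A.} (2024). Computationally efficient
reductions between some statistical models. arXiv:2402.07717.

\bibitem{LKPR}
\textsc{{\L}atuszy\'nski, K.}, \textsc{Kosmidis, I.}, \textsc{Papaspiliopoulos, O.} and
\textsc{Roberts, G. O.} (2011). Simulating events of unknown probabilities via reverse time martingales.
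\textit{Random Structures Algorithms} \textbf{38} 441--452.

\bibitem{King}
\textsc{Kingman, J. F. C.} (1962). Some inequalities for the queue GI/G/1.
\textit{Biometrika} \textbf{49} 315--324.

\bibitem{AB}
\textsc{Audibert, J.-Y.} and \textsc{Bubeck, S.} (2009). Minimax policies for adversarial and stochastic
bandits. In \textit{Proc. 22nd Conf. on Learning Theory}.

\bibitem{GMS}
\textsc{Garivier, A.}, \textsc{M\'enard, P.} and \textsc{Stoltz, G.} (2019). Explore first, exploit next:
the true shape of regret in bandit problems. \textit{Math. Oper. Res.} \textbf{44} 377--399.

\end{thebibliography}
\end{document}
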